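# Probabilistic Recursive Feasibility Without Set Inclusion: Nominal Chance-Constrained MPC Under Fast Replanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feasibility among moving obstacles is commonly certified by making successive safe sets nested. For random-walk obstacles, the precomputed margins that achieve this diverge with the replanning rate. We show that nominal chance-constrained Model Predictive Control (MPC) can remain feasible with high probability without nested sets. We assume half-space safety constraints with a fixed per-step risk $\epsilon$, a quadratic input penalty, and a lookahead time bounded from below. The predicted means may be biased and temporally inconsistent, provided that they start at the observed state and have bounded speed or acceleration. For a double-integrator vehicle in free space and every $\epsilon<1/2$, the probability of infeasibility or collision vanishes polynomially as the sampling period decreases and the actuator limits grow. This holds for random-walk obstacles with fixed, pairwise non-obtuse normals, and for one obstacle with white-noise acceleration and a fixed normal. We also consider a velocity-controlled vehicle in a polytope among any number of random-walk obstacles. Under a nondegeneracy condition, its probability of failing while the safe sets still have room has the exact exponent $\max\{\Gamma^2/2-1,0\}$, where $\Gamma$ is the Gaussian $(1-\epsilon)$ quantile.

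## 1. Introduction

A motion planner for an ego vehicle (EV) must avoid other vehicles (OVs) whose predicted trajectories are revised at every planning step. Chance-constrained MPC does so by keeping each planned position several standard deviations away from the predicted mean. Its safety guarantee lasts only as long as the optimization problem has a solution.

Most guarantees of recursive feasibility show that the previous plan, or a repair of it, is still admissible. Ren et al. (2024) assume that predicted means shift by less than the uncertainty shrinks. Stamouli et al. (2024) retain earlier safe sets. Hewing et al. (2020) keep the measured state out of the constraints. Ono (2012) and Calafiore (2026) bound the probability of losing feasibility at an update. Closest to this paper, Sung et al. (2026) assume an ideal, temporally consistent predictor and add margins under which the safe sets are nested with high probability. They leave non-ideal predictors open.

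These results do not say how likely the unmodified planner is to stay feasible when its previous plan is frequently invalidated. Summing per-step risks does not help, because the sum diverges as the sampling period decreases (Frey et al., 2020). Yet the nominal planner completed 88.2% of the trials of Sung et al. (2026).

We analyze this planner directly. Repeatedly optimizing against a widening prediction tube produces a repulsive feedback that becomes singular at the obstacle. So et al. (2023, Lemma 12) show that a sufficiently singular drift keeps a scalar diffusion safe, as is classical for Bessel processes (Revuz and Yor, 1999). Lépingle (2010) studies Brownian motion in a polyhedron with prescribed repelling walls. In those works the drift is given. Here it must be extracted from a sampled optimization problem with coupled constraints, inertia, and actuator limits.

Our contributions concern the planner of Section 2, which has a quadratic input penalty and a lookahead bounded from below. The parameter $\rho$ tends to zero as the sampling period decreases and the actuator limits grow.

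- For a double-integrator EV in free space, among random-walk OVs with fixed, pairwise non-obtuse normals, we bound the failure probability by $C\rho^p$ whenever $p>0$ and $p(p+1)<\Gamma^4/16$. Thus every $\epsilon<1/2$ suffices (Theorem 1).
- For one OV with white-noise acceleration and a fixed normal, in free space, we show that every $\epsilon<1/2$ again suffices, under either acceleration or velocity control (Theorem 2).
- For a velocity-controlled EV among random-walk OVs, we determine the exponent of failure while the safe sets have room. Under a nondegeneracy condition, it does not depend on the dimension, the number of OVs, or the angles between constraints (Theorem 3).

None of these results requires temporally consistent predictions, and the OVs may react to the EV through a bounded drift. We do not compute the multiplicative constants.

*Notation:* We write $\mathbb Z_{a:b}=\{a,\dots,b\}$, $y_+=\max\{y,0\}$, and $y_-=(-y)_+$. The norm is Euclidean, and $\Psi$ is the standard Gaussian distribution function. The drift of an Itô process is its $dt$ coefficient.

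## 2. Problem Statement

### 2.1 Nominal Safe Motion Planning

The maneuver occupies the time interval $[0,1]$. Planning step $\tau\in\mathbb Z_{0:T-1}$ occurs at time $\tau h$, where $h=1/T$. The input is constant between steps, and the EV position $x(t)\in\mathbb R^n$ follows one of two models:

$$
\begin{aligned}
&\text{(EV1)}&&\dot x=u,\quad \|u\|\le U,&&\rho:=\sqrt h+U^{-1};\\
&\text{(EV2)}&&\ddot x=u,\quad \|u\|\le U,\quad\|\dot x\|\le V,&&\rho:=\sqrt h+V^{-1}+U^{-1/3}.
\end{aligned}
$$

Fix a constant $B$. OV $j\in\mathbb Z_{1:m}$ has position $O_j(t)$. Following Sung et al. (2026), we replace its disc of radius $r$ by a half-space. The unit normal $a_j(t)$ is deterministic and $B$-Lipschitz. The *gap* is

$$d_j(t)=a_j(t)^\top\big(x(t)-O_j(t)\big)-r .$$

The initial state is deterministic and all initial gaps are positive.

At step $\tau$, a predictor returns a mean $\mu_j(s)$ and a covariance for $O_j(\tau h+s)$. Fix $\epsilon\in(0,1/2)$, and put

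$$\Gamma=\Psi^{-1}(1-\epsilon),\qquad A=\Gamma^2/4,\qquad s_k=kh .$$

Let $g_j(s)$ be $\Gamma$ times the predicted standard deviation along $a_j(\tau h+s)$. The slack of the Gaussian chance constraint is

$$F_{j,k}(x)=a_j(\tau h+s_k)^\top\big(x-\mu_j(s_k)\big)-r-g_j(s_k).$$

With $x_k$ the position planned for time $\tau h+s_k$, the nominal MPC problem is

$$
\begin{aligned}
\min_{u_0,\dots,u_{K-1}}\quad&\sum_{k=0}^{K-1}h\Big(\tfrac12\|u_k\|^2+q_{k+1}(x_{k+1})\Big)\\
\text{s.t.}\quad&\text{the EV dynamics and limits},\\
&x_k\in\mathcal X,\quad F_{j,k}(x_k)\ge0,\qquad j\in\mathbb Z_{1:m},\ k\in\mathbb Z_{1:K}.
\end{aligned}\tag{1}
$$

The set $\mathcal X$ is $\mathbb R^n$ or a bounded polytope. The costs $q_k$ are $C^1$ with $\|\nabla q_k\|\le B$ on $\mathcal X$. They may be nonconvex and may change with $\tau$.

Unless stated otherwise, $\beta\le Kh\le2$ at every step, for a fixed $\beta>0$. This covers a receding horizon, and a shrinking horizon that ends a fixed time after the maneuver.

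The EV applies the first input of a measurably chosen global minimizer. The *failure time* $\zeta$ is the first time at which (1) is infeasible or an OV gap is zero. Collisions between sampling times therefore count as failures.

### 2.2 Assumptions on Obstacles and Predictions

**Assumption 1.** The OVs follow a random-walk model or a nearly-constant-velocity model:

$$\text{(RW)}\quad dO_j=b_j\,dt+\Sigma_j^{1/2}dW_j,\qquad\qquad \text{(CV)}\quad d\dot O_j=b_j\,dt+\Sigma_j^{1/2}dW_j .$$

The $W_j$ are independent standard Brownian motions and $\Sigma_j\succ0$. The $b_j$ are progressively measurable with $\|b_j\|\le B$.

**Assumption 2.** Predictions and costs use only the information available at the planning step.

- Under (RW), $\mu_j(0)=O_j(\tau h)$, $\mu_j$ is $B$-Lipschitz, and the predicted covariance is $s\Sigma_j$.
- Under (CV), $\mu_j(0)=O_j(\tau h)$, $\mu_j'(0)=\dot O_j(\tau h)$, $\mu_j'$ is $B$-Lipschitz, and the predicted covariance is $s^3\Sigma_j/3$.

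With $\sigma_j^2=a_j^\top\Sigma_ja_j$, we have $g_j(s)=\Gamma\sigma_j\sqrt s$ under (RW) and $g_j(s)=\Gamma\sigma_js^{3/2}/\sqrt3$ under (CV). The drifts $b_j$ need not be known and may be adversarial. No relation between successive predictions is assumed.

### 2.3 Set Inclusion and Its Limitation

Consider one (RW) obstacle with $b=0$, a constant normal $a$, and the exact predictor. With deterministic margins $M_\tau\ge0$, the safe set for time $1$ built at step $\tau$ is

$$\{x: a^\top(x-O(\tau h))-r\ge M_\tau\}.$$

It is contained in the next safe set exactly when an $\mathcal N(0,\sigma^2h)$ increment is at most $M_\tau-M_{\tau+1}$. If each inclusion has probability at least $1-\gamma>1/2$, summing over $\tau$ gives

$$M_0\ge\sigma\,\Psi^{-1}(1-\gamma)\,\frac{T-1}{\sqrt T}.\tag{2}$$

Such margins, including those of Sung et al. (2026), therefore diverge with $T$. For the nominal margins, $M_\tau-M_{\tau+1}\le\Gamma\sigma\sqrt h$, so the probability that all the inclusions hold is at most $(1-\epsilon)^{T-1}$. An analysis of (1) cannot rely on them.

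## 3. Feedback Induced by Replanning

The following calculation motivates our lemmas. An EV at gap $d$ that moves away at constant speed clears the tube $\Gamma\sigma\sqrt s$ exactly when its speed is at least

$$\max_{s>0}\frac{\Gamma\sigma\sqrt s-d}{s}=\frac{A\sigma^2}{d}.\tag{3}$$

A constraint at lookahead of order $d^2$ thus produces a repulsion of order $1/d$.

Throughout, $\rho$ is small, and $o(1)$ refers to $\rho\to0$. Constants $C,c>0$ and the bounds in $O(\cdot)$ depend on the fixed data, but not on $h,U,V$.

The *relaxed problem* is (1) without the limits $U,V$. If it has minimizers and all of them obey these limits, then (1) is feasible and has the same minimizers. Its constraints are affine, so each minimizer has Karush–Kuhn–Tucker (KKT) multipliers $\lambda_{j,k}\ge0$. We call $s_k$ a *contact* of constraint $j$ if $\lambda_{j,k}>0$.

Put $\delta_*=\rho\,(\log\frac1\rho)^{3/4}$ and $W=(W_1,\dots,W_m)$. Let $\omega$ be the first time at which

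$$\|W(t)-W(h\lfloor t/h\rfloor)\|\ge\sqrt h\,(\log\tfrac1h)^{2/3}.$$

The right-hand side is $O(\rho(\log\frac1\rho)^{2/3})=o(\delta_*)$. The reflection principle and a union bound give

$$\mathbb P(\omega\le1)=O(\rho^p)\quad\text{for every }p>0.\tag{4}$$

### 3.1 Acceleration-Controlled Vehicle

Here $\mathcal X=\mathbb R^n$, and the normals are constant with $a_i^\top a_j\ge0$ for all $i,j$. The relaxed problem is feasible, by accelerating along $\sum_ja_j$. Its cost is coercive, so it has a minimizer. Put $v_j=a_j^\top\dot x$ under (RW) and $v_j=\dot d_j$ under (CV).

**Lemma 1.** *For a relaxed minimizer under (EV2), let $w_j(s)=\sum_l\lambda_{j,l}(s_l-s)_+$. Then*

$$u_k=\sum_ja_jw_j(s_k+h/2)+O(1).\tag{5}$$

*Suppose $d_j\ge0$. Every contact $s$ of OV $j$, and its last contact $L$, satisfy*

$$d_j+v_js\le g_j(s)+Cs,\qquad \sum_l\lambda_{j,l}s_l^2\le4\Big(\frac{g_j(L)}L+(v_j)_-+C\Big).\tag{6}$$

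*Finally, $f_j:=\sum_i(a_j^\top a_i)w_i(h/2)$ is nonnegative, and for $s\in\{s_1,\dots,s_K\}$,*

$$d_j+v_js+\tfrac12f_js^2\ge g_j(s)-\begin{cases}Cs&\text{under (RW)},\\ Cs^2&\text{under (CV)}.\end{cases}\tag{7}$$

Under (CV), inequality (7) gives the usual braking level $v_-^2/(2d)$. We need the larger coefficient $2/3$, which comes from optimality.

**Lemma 2.** *Consider (EV2) and one (CV) obstacle with $\sigma=1$. Let $R=\rho^{-1/5}$, and suppose $d\ge1/R$ and $v\ge-R$. Every relaxed minimizer satisfies $\|u_k\|\le CR^3$ and*

$$a^\top u_0\ge\frac23\frac{v_-^2}{d}+\frac{c_\Gamma}{d^{1/3}+|v|}-C(1+v_-),\tag{8}$$

*where $c_\Gamma>0$ depends only on $\Gamma$.*

See Appendices A.1 and A.2 for the proofs.

### 3.2 Velocity-Controlled Vehicle

Now consider (EV1), (RW), and a bounded polytope $\mathcal X\ni x(0)$. We treat its facets as further constraints $j>m$, with constant inward unit normals and $\sigma_j=0$. For these, $d_j$ and $F_{j,k}$ denote the signed distance to the facet's hyperplane. Put $\delta=\min\{1,d_1,\dots,d_m\}$.

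Several OVs can make a safe set empty, in which case no plan satisfies the constraints. To separate this event from failures of the planner, fix $\kappa>0$. A step is *open* if

- $\|O_j(\tau h)\|\le1/\kappa$ for every OV, and
- for each $k\in\mathbb Z_{0:K}$, some point $x$ satisfies $F_{j,k}(x)\ge\kappa$ for all $j$.

This condition does not involve the EV state or its limits.

**Lemma 3.** *At an open step with nonnegative gaps, the relaxed problem has a minimizer. Every minimizer satisfies*

$$\|u_k\|\le\frac C{\max\{\delta,\sqrt{s_{k+1}}\}},\qquad\|x_k-x_0\|\le C\sqrt{s_k},\qquad\sum_{j,k}\lambda_{j,k}\le\frac C\delta.\tag{9}$$

*Every contact $s$ of constraint $j$ satisfies $d_j\le C\sqrt s$. If all gaps other than $d_1$ exceed a fixed positive constant, then*

$$a_1^\top u_0\le A\sigma_1^2/d_1+C.\tag{10}$$

Near a corner, avoiding one OV can push the EV toward another, so individual gaps need not be repelled from zero. We use weighted sums of gaps instead.

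Fix $t_0\in[0,1]$, and write $\bar a_j=a_j(t_0)$ and $\bar\sigma_j=\sigma_j(t_0)$. A set $J$ of constraints is *admissible* if it contains an OV and the polyhedron

$$\{y:\bar a_j^\top y\ge\bar\sigma_j\ \text{for all } j\in J\}$$

is nonempty. Let $y_J\ne0$ be its point of least norm. By the KKT conditions, we can fix weights $\pi_j\ge0$, depending on $J$, such that

$$n_J:=\frac{y_J}{\|y_J\|^2}=\sum_{j\in J}\pi_j\bar a_j,\qquad\sum_{j\in J}\pi_j\bar\sigma_j=1 .$$

Define $\ell_J=\sum_{j\in J}\pi_jd_j$. Then $\ell_J\ge c\delta$, and $\ell_{\{j\}}=d_j/\bar\sigma_j$ for each OV $j$.

**Lemma 4.** *Let $\eta>0$ be small. Consider an open step within time $2\eta$ of $t_0$, with $\delta\ge\delta_*$. For every relaxed minimizer and every admissible $J$ with $\ell_J\le\sqrt\eta$, at least one of the following holds:*

1. $n_J^\top u_0\ge A/\ell_J-(C\eta+o(1))/\delta-C$;
2. *some admissible $J'$ has $\|y_{J'}\|>\|y_J\|$ and $\ell_{J'}\le C\ell_J$.*

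*The constant $C$ may depend on $t_0$, but not on $\eta$.*

See Appendices A.3 and A.4 for the proofs.

## 4. Recursive Feasibility of the Nominal Planner

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Double Integrator Among Random Walks

**Theorem 1.** *Consider (EV2) and (RW), with $\mathcal X=\mathbb R^n$ and constant normals satisfying $a_i^\top a_j\ge0$.*

*(a) For every $\epsilon<1/2$ and every $p>0$ with $p(p+1)<\Gamma^4/16$,*

$$\mathbb P(\zeta\le1)\le C\rho^p .$$

*(b) If $\Gamma>2$, the same bound holds for the fully shrinking horizon $K=T-\tau$, for every $0<p<(\Gamma^2-4)^2/(16\Gamma^2)$.*

**Proof.** Let $\nu$ be the minimum of $1$, $\omega$, and the first time at which a gap equals $\delta_*$.

*The limits are inactive up to $\nu$.* We argue by induction over the steps. Let $I_j(t)\ge0$ be the time integral of the applied values of $w_j(h/2)$. By (5),

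$$\dot x=\sum_ja_jI_j+O(1),\qquad v_j\ge I_j-C .$$

If OV $j$ has a contact $s$, then (6) gives $s\ge c\delta_*^2$ and $v_j\le C/\delta_*$. It also gives $\sum_l\lambda_{j,l}s_l^2\le C/\delta_*$. Consequently,

$$w_j(0)\le C/\delta_*^3,\qquad \int_0^\infty w_j\le C/\delta_* .$$

The quantity $I_j$ grows only in periods that start with $I_j\le C/\delta_*$, and then by at most $Ch/\delta_*^3\le C/\delta_*$. Hence all actual and planned speeds are at most $C/\delta_*=o(V)$, and all planned inputs are at most $C/\delta_*^3=o(U)$. This closes the induction. Within one period, each gap changes by $o(\delta_*)$.

*A lower bound on the acceleration.* Fix $j$, and put

$$d=d_j/\sigma_j,\qquad y=\sum_i(a_j^\top a_i)I_i/\sigma_j,\qquad P=d\cdot y .$$

The process $d$ has drift $y+O(1)$ and unit diffusion coefficient. Moreover, $\dot y=f_j/\sigma_j\ge0$.

At a sampling time, apply (7) at the first grid point $s\ge d^2/A$. Then $\Gamma\sqrt s\ge2d$ and $s=(1+o(1))d^2/A$. Thus $\dot y\ge2(d-(y+C)s)/s^2$, which gives

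$$d^3\dot y\ge2A(A-P)_+-Cd-o(1).\tag{11}$$

If this grid point lies beyond the horizon in case (a), then $d\ge c$, and (11) holds after enlarging $C$. Inequality (11) persists throughout the period, because $y$ is nondecreasing and $d$ changes by a factor $1+o(1)$.

*A supermartingale.* Let $H=d^{-p}e^{-P}$. By Itô's formula, the drift of $H$ divided by $H$ equals

$$\frac{p(p+1)-P^2-2d^3\dot y}{2d^2}+O\Big(\frac{1+P}d\Big).\tag{12}$$

For $P\ge0$, we have $P^2+4A(A-P)_+\ge\max\{A^2,P^2\}$. Since $p(p+1)<A^2$, (11) bounds (12) by

$$-c\,\frac{1+P^2}{d^2}+C\,\frac{1+P}d\le C .$$

Thus $e^{-Ct}H$, stopped at $\nu$, is a nonnegative supermartingale. If $d_j(\nu)=\delta_*$, then $P\le C$, so $H\ge c\delta_*^{-p}$. This event has probability at most $C\delta_*^p$. Summing over $j$ and using (4) proves (a). The logarithm in $\delta_*$ is absorbed because the range of $p$ is open.

*The shrinking horizon.* In case (b), inequality (11) can fail only at steps with $d^2>A(1-\tau h)$. For any $\eta>0$, (12) is then at most

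$$\frac{p(p+1)+\eta}2\,\min\Big\{\frac1{A(1-\tau h)},\frac C{\delta_*^2}\Big\}+C_\eta .$$

The time integral of this deterministic bound is at most $A^{-1}(p(p+1)+\eta)\log(1/\delta_*)+C_\eta$. The preceding argument therefore gives the exponent $p-(p(p+1)+\eta)/A$. Using $p=(A-1)/2$ in $H$ and taking $\eta$ small gives every exponent below $(A-1)^2/(4A)$, as claimed. ∎

### 4.2 Obstacles With White-Noise Acceleration

**Theorem 2.** *Consider one (CV) obstacle with a constant normal, $\mathcal X=\mathbb R^n$, and any $\epsilon<1/2$.*

*(a) Under (EV2), $\mathbb P(\zeta\le1)\le C\rho^{\alpha}$ for some $\alpha>0$ depending only on $\epsilon$.*

*(b) Under (EV1), $\mathbb P(\zeta\le1)=O(\rho^p)$ for every $p>0$.*

**Proof.** (a) Rescale space so that $\sigma=1$. Then $\dot d=v$ and

$$dv=(a^\top u+O(1))\,dt+d\widetilde W$$

for a scalar Brownian motion $\widetilde W$. Let $R=\rho^{-1/5}$. Stop at $\min\{1,\omega\}$, or earlier if $d=1/R$ or $|\widetilde W|=R/2$.

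Until then, induction using (5) and Lemma 2 gives $v\ge-R$. It also bounds all inputs and speeds by $CR^3=o(1/\rho)$, so the limits are inactive.

The right-hand side of (8) is $CR^4$-Lipschitz on $\{d\ge1/R,\ v\ge-R\}$. Within a period, $(d,v)$ moves by $o(R^{-4})$. Hence (8) holds at all times before stopping, with a larger $C$.

We use the similarity variable $z=v/d^{1/3}$, familiar from the study of randomly accelerated particles (McKean, 1963; Cornell et al., 1998). Define

$$\chi(z)=2e^{2|z|^3/9}\int_{|z|}^\infty ye^{-2y^3/9}\,dy,\qquad N(d,v)=-\log d-\int_0^z\chi(y)\,dy .$$

The function $\chi$ is positive and $C^1$, with $\chi'=\frac23z|z|\chi-2z$. Integration by parts gives $\chi(z)\le3/|z|$. Therefore $N$ is $C^2$ for $d>0$, and

$$0<-N_v=\frac{\chi(z)}{d^{1/3}}\le\frac{C}{d^{1/3}+|v|}\tag{13}$$

with an absolute constant. Direct differentiation gives

$$vN_d+\frac23\frac{v_-^2}dN_v+\frac12N_{vv}=d^{-2/3}\Big(-z+\frac{z|z|}3\chi-\frac12\chi'\Big)=0 .$$

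Thus the first term of (8) exactly balances the noise. The second term supplies a strict surplus: by (8) and (13), the drift of $N$ is at most

$$-2c_1N_v^2+C(1+v_-)|N_v|\le-c_1N_v^2+C,$$

where $c_1>0$ depends only on $\Gamma$. Here we used $v_-|N_v|\le C$.

It follows that the stopped process $e^{c_1N-Ct}$ is a supermartingale. When $d$ first reaches $1/R$, we have $v\le0$ and hence $N\ge\log R$. This event has probability at most $CR^{-c_1}$. The other two causes of early stopping are negligible, so (a) holds with $\alpha=c_1/5$.

(b) The KKT conditions of the relaxed problem give

$$u_k=a\sum_{l>k}\lambda_l+O(1),\qquad a^\top(u_k-u_{k-1})\le Bh .$$

Equality at the first contact gives $\sum_l\lambda_l\le C(1+\|\dot O\|)$. The input limit is therefore inactive while $d\ge0$ and $\|\dot O\|\le\rho^{-1/2}$.

Since $g''(s)\to\infty$ as $s\to0$, there is a grid point $\bar s\in[c,\beta]$ such that the planned slacks $F_k(x_k)$ have second differences at most $-h^2$ on $[0,\bar s]$. Their endpoint values are $d$ and a nonnegative number. By concavity,

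$$F_1(x_1)\ge(1-h/\bar s)\,d+h(\bar s-h)/2 .$$

Also $F_1(x_1)\le d+h\,a^\top(u_0-\dot O)+Ch^2$. Before $\omega$, and while $\|\dot O\|\le\rho^{-1/2}$, we obtain

$$\dot d\ge\bar s/2-d/\bar s-o(1).$$

Thus $d$ cannot reach zero. A Gaussian tail bound for $\sup_t\|\dot O\|$ and (4) finish the proof. ∎

### 4.3 The Exact Exponent for Many Obstacles

Let $E_\kappa$ be the event that $\zeta\le1$ and every step with $\tau h\le\zeta$ is open.

For the lower bound, some OV must be able to reach the EV without closing the scene. Let $\mathcal S$ be the segment from $O_1(0)$ to $O_1(0)+d_1(0)a_1(0)$. We call the scene *exposed* if $x(0)$ is interior to $\mathcal X$ and there is a fixed $r_0>0$ with the following property. A step is open whenever

$$\tau h\le r_0,\qquad\operatorname{dist}(O_1(\tau h),\mathcal S)\le r_0,\qquad\|O_j(\tau h)-O_j(0)\|\le r_0\quad(j\in\mathbb Z_{2:m}).$$

For example, this holds for small $\kappa$ if the normals are constant, some direction has a positive inner product with all of them, and $\mathcal X$ contains a sufficiently large ball around $x(0)$.

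**Theorem 3.** *Consider (EV1) and any number of (RW) obstacles, with $\mathcal X$ a bounded polytope. Let $\theta=\Gamma^2/2-1$. For every $0<p<\theta$,*

$$\mathbb P(E_\kappa)\le C\rho^p .$$

*If the scene is exposed, then for every $\epsilon<1/2$,*

$$\mathbb P(E_\kappa)=\big(\sqrt h+1/U\big)^{\max\{\theta,0\}+o(1)}.$$

**Proof.** *Upper bound.* Let $\nu$ be the minimum of $1$, $\omega$, the time of the first step that is not open, and the first time at which $\delta=\delta_*$. Before $\nu$, (9) shows that the input limit is inactive and that each gap changes by $o(\delta_*)$ per period. By (4), it suffices to prove

$$\mathbb E\,\delta(\nu)^{-p}\le C.\tag{14}$$

Work within time $\eta$ of a fixed $t_0$. List the admissible sets in nondecreasing order of $\|y_J\|$, and call their weighted gaps $\ell_1,\dots,\ell_M$. The process $\ell_J$ has drift $n_J^\top u_0+O(1+\eta/\delta)$. Its diffusion coefficient is at most $\sum_j\pi_j\sigma_j(t)\le1+C\eta$.

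Put $c_p=p(A-(p+1)/2)$, which is positive because $p<\theta$. For every $\xi_i>0$, we claim that the drift of $\ell_i^{-p}$ is at most

$$-c_p\ell_i^{-p-2}+(\xi_i+C\eta+o(1))\,\delta^{-p-2}+C(\xi_i)\sum_{i'>i}\ell_{i'}^{-p-2}+C_\eta\delta^{-p-1},\tag{15}$$

where $C(\xi_i)$ does not depend on $\eta$. There are three cases at the preceding sampling time.

- In case 1 of Lemma 4, (15) follows from Itô's formula and $\ell_i\ge c\delta$.
- In case 2, (9) bounds the drift by $-c_p\ell_i^{-p-2}+C\ell_i^{-p-1}/\delta$. Young's inequality bounds the last term by $\xi_i\delta^{-p-2}+C(\xi_i)\ell_i^{-p-2}$. Finally, $\ell_i^{-1}\le C\ell_{i'}^{-1}$ for some $i'>i$.
- If $\ell_i>\sqrt\eta$, the same bound from (9) applies, and its last term is at most $C_\eta/\delta$.

Gaps are bounded before $\nu$, so the singletons give $\sum_i\ell_i^{-p-2}\ge c'\delta^{-p-2}$. Choose $\alpha_1,\xi_1,\alpha_2,\xi_2,\dots$ in this order by

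$$\alpha_i=1+\frac1{c_p}\sum_{i'<i}\alpha_{i'}C(\xi_{i'}),\qquad\xi_i=\frac{c_pc'}{4M\alpha_i}.$$

Then choose $\eta$ small. By (15), $Z=\sum_i\alpha_i\ell_i^{-p}$ has drift at most

$$-\tfrac12c_pc'\delta^{-p-2}+C\delta^{-p-1}\le C .$$

Moreover, $c\delta^{-p}\le Z\le C\delta^{-p}$. By compactness, $[0,1]$ splits into finitely many intervals, each lying within the window of some $t_0$. Applying optional stopping on these intervals in turn proves (14).

*Lower bound.* Fix $p>\max\{\theta,0\}$. Let $\mathcal G$ be the region defined by the exposure inequalities with radius $r_1$, together with $\|x-x(0)\|\le r_1$. Choose $r_1\le r_0$ so small that all gaps other than $d_1$ stay bounded away from zero in $\mathcal G$. We produce a failure inside $\mathcal G$ in three phases. Let $D>0$ be a small constant.

*Phase 1.* Choose a sampling time $t_1\in[D^3,2D^3]$. On $[0,t_1]$, require $\Sigma_1^{1/2}W_1$ to stay within $D^2$ of the linear path from $0$ to $(d_1(0)-D)a_1(0)$. Require the other noises to stay within $D^2$ of zero, and $\omega>t_1$. For small $\rho$, this event has probability at least $c(D)>0$.

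While $d_1\ge D/2$, the EV moves by at most $Ct_1/D\le CD^2$. Hence $d_1>D/2$ throughout the phase, and $d_1(t_1)\le2D$.

*Phase 2.* Condition on the history up to $t_1$, and put $\ell=d_1/\sigma_1$. Stop when $d_1=\delta_*$, which we call success. Also stop when $\ell=\sqrt D$, at $\omega$, or on leaving the version of $\mathcal G$ with radius $r_1/2$.

By (10), $\ell$ has drift at most $(A+o(1))/\ell+C$, and its diffusion coefficient is one. Use Girsanov's theorem to add the bounded drift $-p/\ell$ to its driving Brownian motion, and call the new measure $\mathbb Q$. Since $A-\frac12=\theta/2<p/2$, the $\mathbb Q$-drift of $\log\ell$ is at most $-p/(2\ell^2)$ for small $D$ and $\rho$. Therefore

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{p^2}2\,\mathbb E_{\mathbb Q}\int\ell^{-2}dt\le p\log(C/\delta_*).$$

For $b=\min\{p/2,1\}$, the $\mathbb Q$-drift of $\ell^b$ is at most $-\frac{bp}4\ell^{b-2}$. Thus $\ell$ reaches $\sqrt D$ with probability $O(D^{b/2})$, and

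$$\mathbb E_{\mathbb Q}\int(1+1/\ell)\,dt=O(D^b).$$

This integral controls the duration, the EV displacement, and the OV displacements due to drift. By Doob's inequality, the maximal Brownian displacements have mean $O(D^{b/2})$. The added drift changes one-period increments by at most $Ch/\delta_*\le\sqrt h$, so stopping at $\omega$ remains negligible.

Hence $\mathbb Q(\text{success})\ge q:=1-CD^{b/2}$ for small $\rho$. The entropy inequality

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$

gives $\mathbb P(\text{success})\ge c\,\delta_*^{p/q}$.

*Phase 3.* At open steps, (9) and the input limit give $\|u\|\le\min\{U,C/\sqrt h\}\le C/\rho$. Over a further time $\rho\delta_*$, the drift therefore adds at most $C\delta_*$ to $\ell$. A Brownian decrease of $C'\delta_*$ then forces a failure, if none has occurred already. It has probability at least $\exp(-C\delta_*/\rho)=\rho^{o(1)}$. Leaving $\mathcal G$ in this time has the much smaller probability $O(e^{-c/(\rho\delta_*)})$.

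Together, the phases give $\mathbb P(E_\kappa)\ge\rho^{p/q+o(1)}$. Letting $D\downarrow0$ and $p\downarrow\max\{\theta,0\}$ completes the proof. ∎

*Remark 1.* The exponent in Theorem 3 is positive exactly when $A>1/2$. This agrees with the scalar criterion of So et al. (2023) applied to (3). Theorems 1(a) and 2 show that the other three combinations of vehicle and obstacle models have no such restriction, in the geometries that they cover.

*Remark 2.* Multiplying the predicted covariances by a constant $\lambda^2>0$ only replaces $\Gamma$ by $\lambda\Gamma$. Polynomial decay in Theorems 1(a) and 2 therefore survives any fixed error in the covariance scale.

## 5. Case Study

We evaluate the formulas at the noise level of the lane change in Sung et al. (2026). No simulation is reported.

That maneuver lasts 4.5 s and has a final longitudinal standard deviation of 1.5 m. Its tolerances are $\gamma=0.1$ and a per-step risk of $0.05/9$. For a longitudinal normal and a fixed diffusion coefficient, (2) requires an initial margin of about 5.1 m at 2 Hz, 12.6 m at 10 Hz, and 40.7 m at 100 Hz. At that per-step risk, the nominal margin is 3.8 m at every rate.

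*Table 1. Exponents of the failure probability in $\rho$.*

| Per-step risk $\epsilon$ | $\Gamma$ | Theorem 1(a), supremum of proved exponents | Theorem 3, exact exponent |
|---|---|---|---|
| 0.1 | 1.28 | 0.15 | 0 |
| 0.05 | 1.64 | 0.34 | 0.35 |
| 0.05/9 | 2.54 | 1.19 | 2.22 |
| 0.001 | 3.09 | 1.94 | 3.77 |

These exponents are asymptotic and do not predict the feasibility rate measured in that experiment. The experiment also uses time-varying normals and no input penalty, so it lies outside Theorem 1.

## 6. Conclusion

In the settings studied here, nominal chance-constrained MPC generates its own barrier through replanning. Its failure probability can be bounded without nested safe sets, risk allocation over time, or temporally consistent predictions. For a double integrator, every per-step risk below one half gives polynomial decay. For a velocity-controlled vehicle in an exposed scene, the exponent of failure while the safe sets have room is determined by the Gaussian quantile alone.

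We have not determined the exact exponents for the double integrator, or treated it between opposing obstacles. The final part of a fully shrinking horizon is covered only by Theorem 1(b). Certifying a particular vehicle would also require explicit constants.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $t_k=s_k+h/2$. The planned positions are

$$x_l=x_0+s_l\dot x+\sum_{k<l}h(s_l-t_k)u_k .$$

Stationarity in $u_k$ gives

$$u_k=\sum_{l>k}(s_l-t_k)\Big(\sum_j\lambda_{j,l}a_j-h\nabla q_l\Big),$$

which is (5). By Assumption 2,

$$F_{j,l}(x_l)=d_j+v_js_l+\sum_{k<l}h(s_l-t_k)\sum_i(a_j^\top a_i)w_i(t_k)-g_j(s_l)+e_l,\tag{16}$$

where $e_l=O(s_l)$ under (RW) and $e_l=O(s_l^2)$ under (CV).

The inner sum lies between $w_j(t_k)\ge0$ and $f_j$. The upper bound and $F_{j,l}(x_l)\ge0$ give (7). Nonnegativity and equality at a contact give the first part of (6).

For $s_l\le L$,

$$\sum_{k<l}h(L-t_k)(s_l-t_k)\ge\frac L{s_l}\sum_{k<l}h(s_l-t_k)^2\ge\frac{Ls_l^2}4 .$$

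Substituting this into (16) at the last contact $L$ gives the second part. ∎

### A.2 Proof of Lemma 2

Write $g(s)=c_0s^{3/2}$ with $c_0=\Gamma/\sqrt3$, and note that $h\le R^{-10}$. By (6), every contact is at least $cR^{-2}$, and

$$\sum_l\lambda_ls_l^2\le C(1+v_-).\tag{17}$$

Hence $w(0)\le CR^3$, and $w$ is $CR^5$-Lipschitz. This proves the input bound and gives $a^\top u_0=w(0)+O(1)$.

Let $F(s)$ be the slack along the continuous planned trajectory. It is nonnegative at grid points, vanishes at contacts, and satisfies

$$F(0)=d,\qquad F'(0)=v,\qquad F''=w-g''+O(1).\tag{18}$$

*Two rough bounds.* Apply (7) at the first grid point above $M^2(d^{1/3}+|v|)^2$, where $M=M(\Gamma)$ is so large that $d+|v|s\le g(s)/2$. When $v<0$, apply it also at the first grid point above $2d/|v|$. Rounding increases these times by at most a factor of two. We obtain

$$w(0)\ge\frac{c(\Gamma)}{d^{1/3}+|v|}-C,\qquad\frac{v_-^2}d\le8w(0)+C(1+v_-).\tag{19}$$

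If either grid point exceeds $\beta$, the corresponding inequality follows from $w(0)\ge0$ after enlarging $C$.

These bounds prove (8) when $v\ge0$, and also when $w(0)\le C(1+v_-)$. By (17), the latter holds if there is no contact before a fixed time $\bar s\le\beta/2$. It remains to treat $v<0$ with first contact $S<\bar s$. The constants below do not depend on $\bar s$, which we choose last.

*The acceleration at the first contact.* We have $F(S)=0\le F(S\pm h)$. On $[S-h,S+h]$, we have $|F''|\le CR^3$, and both $w$ and $g''$ vary by $O(1)$. Thus

$$|F'(S)|\le ChR^3\le R^{-5},\qquad w(S)\ge g''(S)-C .$$

If there is no contact after $S+R^{-5}$, then $w(S+R^{-5})=0$, so $w(S)\le C$.

Otherwise, let $S+\Delta$ be the first contact after $S+R^{-5}$. The function $w$ is nonnegative and nonincreasing, and it is affine on $[S+R^{-5},S+\Delta]$. Hence

$$w(S+t)\ge(w(S)-C)(1-t/\Delta),\qquad 0\le t\le\Delta .$$

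Integrating (18) twice, and using $|F'(S)|\le\Delta$ and the monotonicity of $g''$, gives

$$0=F(S+\Delta)\ge\Delta^2\Big(\frac{w(S)}3-\frac{g''(S)}2-C\Big).$$

Put $G=c_0/\sqrt S$, so that $g''(S)=\frac34G$. In both cases,

$$\tfrac34G-C\le w(S)\le\tfrac98G+C.\tag{20}$$

*The initial acceleration.* On $[0,S]$, the function $w$ is affine. Integrate (18) using $F(S)=0$ and $F'(S)=O(S)$. The errors in the two resulting linear equations can be absorbed into numbers $\tilde w_0=w(0)+O(1)$ and $\tilde w_S=w(S)+O(1)$, giving

$$v+\tfrac12(\tilde w_0+\tilde w_S)S=\tfrac32GS,\qquad d+vS+\tfrac16(2\tilde w_0+\tilde w_S)S^2=GS^2 .$$

With $X=\tilde w_0+\tilde w_S-3G$, these equations read

$$|v|=\tfrac12XS,\qquad d=\tfrac16(X+\tilde w_S)S^2 .$$

In particular, $X>0$. Choose $\bar s$ so small that (20) implies $G/2\le\tilde w_S\le2G$. Then

$$\frac23\frac{v^2}d=\frac{X^2}{X+\tilde w_S}\le X\le\tilde w_0-G .$$

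Also $d\ge GS^2/12=c_0S^{3/2}/12$, so $G\ge c(\Gamma)d^{-1/3}$. This proves (8). ∎

### A.3 Proof of Lemma 3

The relaxed feasible set of positions is a product of nonempty compact sets, so a minimizer exists. Write $a_{j,k}=a_j(\tau h+s_k)$ and $u_K=0$. The KKT conditions are

$$u_{k-1}-u_k=\sum_j\lambda_{j,k}a_{j,k}-h\nabla q_k,\qquad k\in\mathbb Z_{1:K}.\tag{21}$$

At an open step, for $x\in\mathcal X$,

$$|F_{j,k}(x)-F_{j,l}(x)|\le C|\sqrt{s_k}-\sqrt{s_l}|.\tag{22}$$

*Multipliers.* Choose points of slack $\kappa$ at grid times whose spacing is comparable to a small constant, and interpolate linearly. By (22), this gives points $\bar x_k\in\mathcal X$ with $F_{j,k}(\bar x_k)\ge\kappa/2$ and $\|\bar x_{k+1}-\bar x_k\|\le Ch$.

Multiply (21) at index $l$ by $\bar x_l-x_l$, use complementary slackness, and sum by parts:

$$
\begin{aligned}
\frac\kappa2\sum_{l>k}\sum_j\lambda_{j,l}
&\le u_k^\top(\bar x_{k+1}-x_{k+1})+\sum_{l=k+1}^{K-1}u_l^\top(\bar x_{l+1}-\bar x_l-hu_l)+C\\
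&\le C(1+\|u_k\|).
\end{aligned}\tag{23}
$$

*Inputs.* At a contact, $F_{j,l}(x_l)=0\le F_{j,l-1}(x_{l-1})$. By (22), $a_{j,l}^\top u_{l-1}\le C/\sqrt{s_l}$ for an OV. For a facet, this inner product is nonpositive. Hence

$$\tfrac12\|u_{l-1}\|^2-\tfrac12\|u_l\|^2\le u_{l-1}^\top(u_{l-1}-u_l)\le\frac C{\sqrt{s_l}}\sum_{j\le m}\lambda_{j,l}+Bh\|u_{l-1}\| .$$

Let $M=\max_{i\ge k}\|u_i\|$. Let $s$ be the first OV contact after $s_k$, with $s=2$ if there is none. Summing from the maximizing index and using (23) gives

$$M^2\le C(1+M)/\sqrt s+CM,\qquad\text{so}\qquad M\le C/\sqrt s .$$

Since $s\ge s_{k+1}$, summation gives $\|x_k-x_0\|\le C\sqrt{s_k}$. Together with (22), this shows that any contact $s$ of constraint $j$ has $d_j\le C\sqrt s$. Thus all OV contacts satisfy $\sqrt s\ge c\delta$, and $M\le C/\delta$. Inequality (23) now completes (9).

*One nearby OV.* Under the last hypothesis, the other constraints have no contact before a constant time $\bar s\le\beta/2$. Before the first contact, (21) gives $u_k=u_0+O(1)$. If there is no contact before $\bar s$, then (9) gives $\|u_0\|\le C$.

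Otherwise, the first contact $S$ belongs to OV 1, and

$$0=d_1+S\,a_1^\top u_0-\Gamma\sigma_1\sqrt S+O(S),$$

with $a_1$ and $\sigma_1$ evaluated at $\tau h$. Inequality (10) follows from (3). ∎

### A.4 Proof of Lemma 4

Write $\ell=\ell_J$, and let $s=s_k$ be the first grid point with $s\ge\ell^2/A$. Since $\ell\ge c\delta_*$, we have $s=(1+o(1))\ell^2/A\le C\eta\le\beta$.

First suppose that some constraint $i$ with $\bar a_i^\top n_J<0$ has a contact at or before $s$. Lemma 3 gives $d_i\le C\ell$. Put

$$J_0=\{j\in J:\pi_j>0\},\qquad J'=J_0\cup\{i\}.$$

All gaps in $J'$ are at most $C\ell\le C\sqrt\eta$. Let $\bar x$ have slack at least $\kappa$ at lookahead zero. For small $\eta$, we then have $\bar a_j^\top(\bar x-x_0)\ge\kappa/2$ for all $j\in J'$. Since $J_0$ contains an OV, $J'$ is admissible, and $\ell_{J'}\le C\ell$.

By the KKT conditions, $y_J$ is also the unique point of least norm for $J_0$. It violates constraint $i$, so $\|y_{J'}\|>\|y_J\|$. This is case 2.

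Otherwise, every contact up to time $s$ satisfies $a_{i,l}^\top n_J\ge-C\eta$. Equations (21) and (9) give

$$n_J^\top u_l\le n_J^\top u_0+C\eta/\delta+C,\qquad l<k.\tag{24}$$

By (9) and the Lipschitz assumptions,

$$0\le F_{j,k}(x_k)=d_j+\bar a_j^\top(x_k-x_0)-\Gamma\bar\sigma_j\sqrt s+O(\eta\sqrt s+s).$$

Multiply by $\pi_j$ and sum over $j\in J$. Since $\Gamma\sqrt s\ge2\ell$,

$$h\sum_{l<k}n_J^\top u_l\ge\ell-C(\eta\sqrt s+s).$$

Dividing by $s$, and using (24) and $\ell\ge c\delta$, gives case 1. ∎
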